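# Votes versus prunings: weighted subtrees with two, three and four classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted vote over the subtrees of a labelled tree can do nearly as well as the best pruning. We ask whether it can do *better*, and whether the best weights can be found. Both answers are governed by the number of classes $L$.

For $L=2$, every vote is itself a pruning. In general a vote is at most $L-1$ times as accurate as the best pruning, and this factor is attained. For $L=3$ we compute the best vote exactly in linear time, using a hidden symmetry of three-way plurality. For every $L\ge4$ the problem is NP-hard. For unbounded $L$, it is Unique-Games-hard to improve on pruning by any constant, even when an almost perfect vote exists.

## 1 Introduction

Once a large classification tree $T_0$ has been grown and labelled, it can be regularized by selecting one subtree [2, 3] or by letting all subtrees vote [4, 5, 6]. Existing theory measures the second option against the first. Helmbold and Schapire [6] match the loss of the best pruning up to a constant factor. Nguyen and Kpotufe [1] match the order of its excess risk, for any number of classes.

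These results leave aside a natural reason to vote, which is the hope of beating *every* single subtree. For squared loss, weighting nested models is known to improve on selecting one [7]. For classification, we know of no result that says what the best weighting of subtrees can achieve, or how to find it. We answer both questions in the setting of [1].

| Classes | Largest ratio of accuracies, best vote to best pruning | Finding the best vote |
|---|---|---|
| $L=2$ | $1$ (every vote is a pruning) | linear time |
| $L=3$ | $2$ | linear time |
| $L\ge4$ | $L-1$ | NP-hard |

The difficulty comes from a budget. A vote amounts to node weights that sum to one along every root-to-leaf path. Weight spent at a node affects all paths through it, and each leaf must absorb whatever remains. A dynamic program therefore has to carry a real vector of tallies, on which the error depends discontinuously.

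Throughout, as in [1], node labels are fixed before the weights are chosen, and each subtree votes for a single label. (If relabelling were allowed, every vote would trivially be a relabelled copy of $T_0$.)

**Statistical contribution.** We show that every vote is covered by $L-1$ nested prunings (Theorem 1). In particular, the two-class PAC-Bayes tree of [1] is a single subtree of $T_0$, with its original labels. From three classes on, a vote can be perfect while every pruning errs at least half of the time. The best *vote* is then a strictly stronger benchmark than the one used in [1, 3, 6].

General ensembles can be rewritten as one tree, usually a much larger one [8]. The majority-rule consensus of hierarchies is a hierarchy [9], but that rule votes on nodes and does not reproduce a vote on labels. Our covering argument uses the pigeonhole principle behind frequent-item algorithms [10].

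**Algorithmic contribution.** For three classes, a change of coordinates makes the problem invariant under all odd increasing homeomorphisms of the line. The continuum of tallies collapses to finitely many types, much as clock values do in timed automata [11]. This gives an exact linear-time algorithm (Theorem 2), and hence an efficient learner that competes with all weightings.

With four classes the tallies can perform arithmetic, and we prove NP-hardness (Theorem 3). With many classes we prove hardness of approximation (Theorem 4). Minimizing the errors of an unrestricted weighted majority is NP-hard already for two classes [12], but Theorem 1 shows that this does not carry over to subtrees. The hardness results of [13] concern subtree raising and the pruning of several trees, and involve no choice of weights. Complexity thresholds in the number of candidates also occur in the different problem of election manipulation [14].

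**Paper Organization.** Section 2 describes votes through node weights. Section 3 compares votes with prunings, and Section 4 treats computation. The main proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Classification setup

Let $(X,Y)$ take values in $\mathcal X\times[L]$, with $L\ge2$. A classifier $h$ has risk $\mathcal R(h)=\mathbb P(h(X)\ne Y)$, accuracy $1-\mathcal R(h)$, and excess risk $\mathcal E(h)$ over the Bayes classifier.

**Definition 1.** *A **labelled tree** $T_0$ is a finite hierarchical partition of $\mathcal X$ in which each node $A$ has at most two children and a label $l(A)\in[L]$. A **subtree**, or **pruning**, $T$ contains the root, and either all or none of the children of each of its nodes. Its leaves form a partition $\pi(T)$, and $h_T(x)=l(A)$ for $x\in A\in\pi(T)$.*

**Definition 2.** *Let $Q$ be a distribution over subtrees. The **tally** of label $j$ at $x$ is $Q\{T:h_T(x)=j\}$. The **vote** $h_Q(x)$ is the label of largest tally, with ties going to the smallest label. We write $Q\preceq T$ if $Q$ is supported on subtrees of $T$. In that case $h_Q$ takes a single value $h_Q(A)$ on each $A\in\pi(T)$.*

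We describe our examples as abstract trees. An only child can be given a sibling leaf of zero mass, and the tree can then be realized by dyadic intervals.

### 2.2 Node weights and states

As observed in [1], the vote depends only on the node weights $w(A)=Q\{T:A\in\pi(T)\}$. Our algorithms output these weights.

**Proposition 1.** *A function $w\ge0$ on the nodes comes from some $Q$ if and only if it sums to $1$ along every root-to-leaf path.*

*Proof.* A subtree has exactly one leaf on each such path. Conversely, let $r(A)$ be $1$ minus the total weight of the strict ancestors of $A$. Explore the tree from the root, stopping at a reached node $A$ with probability $w(A)/r(A)$. By induction, $A$ is reached with probability $r(A)$. ∎

**Definition 3.** *While descending a path, the **state** $u\in\mathbb R^L$ records in $u_j$ the number $1/L$ minus the weight given so far to label $j$. The weight still to be spent is $\Sigma(u)=\sum_j u_j$.*

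Choosing a vote thus means choosing a move at every node, starting from $u=(1/L,\dots,1/L)$:

- An internal node labelled $j$ lowers $u_j$, possibly by zero, keeping $\Sigma(u)\ge0$. All its children inherit the new state.
- A leaf labelled $j$ lowers $u_j$ until $\Sigma(u)=0$. The smallest index minimizing $u$ wins there.

## 3 Statistical results

### 3.1 What a vote can gain

**Theorem 1** (Votes are covered by prunings).

*(a) For every $Q$ there are nested subtrees $T_1,\dots,T_{L-1}$, each computable from $w$ in one pass, such that*
$$h_Q(x)\in\{h_{T_1}(x),\dots,h_{T_{L-1}}(x)\}\quad\text{for all }x.$$
*In particular $h_Q=h_{T_1}$ when $L=2$. For every $L$ and every distribution,*
$$1-\mathcal R(h_Q)\le (L-1)\max_T\,\bigl(1-\mathcal R(h_T)\bigr).$$

*(b) For every $L$ there are a labelled tree, a distribution and a vote with $\mathcal R(h_Q)=0$ and $\min_T\mathcal R(h_T)=1-1/(L-1)$.*

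Up to the treatment of ties, $T_i$ cuts each path at the point where an $i$-th label passes the quota $1/L$.

**Remark 1.** The label $h_{T_1}(x)$ has tally at least $1/L$. This is the only property of the vote used in [1, Lemma 1], so $\mathcal E(h_{T_1})\le L\cdot\mathbb E_{T\sim Q}\,\mathcal E(h_T)$. For every $L$, the guarantees of [1] therefore also hold for the single subtree $T_1$.

### 3.2 Oracle risk over all votes

Let $\mathcal S$ be an i.i.d. sample of size $n$, independent of the labelled tree. Write $p(A)$ and $\hat p(A)$ for the true and empirical masses of $A$. With $\xi=\log(2(L+1)|T_0|/\delta)/n$, put
$$\phi(A,y)=\tfrac1n\#\{i:X_i\in A,\ Y_i\ne y\}+2\sqrt{\hat p(A)\xi}+\xi .$$
Let $(\hat T,\hat Q)$ solve
$$\min_{T,\ Q\preceq T}\ \sum_{A\in\pi(T)}\phi\bigl(A,h_Q(A)\bigr).\tag{1}$$

**Proposition 2.** *With probability at least $1-\delta$,*
$$\mathcal R(h_{\hat Q})\le\min_{T,\ Q\preceq T}\Bigl(\mathcal R(h_Q)+\sum_{A\in\pi(T)}\bigl(4\sqrt{p(A)\xi}+6\xi\bigr)\Bigr).$$

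The penalty is of the kind used in [1, 3], and the proof is standard. Restricting the right side to point masses gives the usual comparison with prunings. On the example of Theorem 1(b) with $L\ge3$, the bound tends to $0$ while every pruning has risk at least $1/2$. The substantive question is whether (1) can be solved.

## 4 Algorithmic Results

### 4.1 Three classes

For $L=2$, Theorem 1 reduces error minimization to ordinary pruning. For $L=3$ we change coordinates:
$$t_j=\begin{cases}u_j&\text{if }u_j\ge0,\\ 2u_j&\text{if }u_j<0.\end{cases}$$
Call a state **live** if $\max_jt_j+\min_jt_j\ge0$. This turns out to mean that the leading label can still be caught. Define $e_j(t)$ by lowering coordinate $j$ of a live state as far as liveness permits, and then taking the smallest index that minimizes the result.

The **type** of $t$ is the weak ordering of the six numbers $\pm t_1,\pm t_2,\pm t_3$. Every type has a representative in $\{0,\pm2,\pm4,\pm6\}^3$, and we fix one for each type.

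**Algorithm 1** (Bottom-up pass). At a node $A$ with label $j$, compute for every label $y$ and every live representative $t$
$$\Phi(A,y)=\min\Bigl\{\phi(A,y),\ \sum_{A'}\Phi(A',y)\Bigr\},$$
$$V(A,t)=\min\Bigl\{\Phi(A,e_j(t)),\ \min_{t'}\sum_{A'}V(A',t')\Bigr\}.\tag{2}$$
Here $A'$ ranges over the children of $A$, and the second options are omitted at leaves. The state $t'$ ranges over the live states obtained by replacing $t_j$ with an integer in $[-7,t_j]$. The value $V(A',t')$ is looked up by type.

**Algorithm 2** (Top-down pass). Start at the root with $t=(1/3,1/3,1/3)$. At a node $A$ with actual state $t$, consult (2) at the representative of $t$.

- If the first option is optimal, give $A$ all the remaining weight, and prune below $A$ as $\Phi$ prescribes.
- Otherwise take an odd, increasing, piecewise linear bijection $\psi$ of $\mathbb R$ that sends the representative to $t$ coordinatewise. Move to $\psi(t')$ for the optimal $t'$, let $w(A)$ be the resulting decrease of $u_j$, and continue at the children.

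**Theorem 2** (Three classes). *Let $L=3$. For arbitrary costs $\phi$, Algorithms 1 and 2 solve (1) exactly with $O(|T_0|)$ arithmetic operations.*

This includes plain error minimization, by dropping the penalty from $\phi$. It also includes $L=2$, by leaving one label unused.

### 4.2 Four or more classes

**Theorem 3** (Four classes). *Fix $L\ge4$. Given a labelled tree, a sample and an integer $m$, it is NP-complete to decide whether some vote makes at most $m$ errors on the sample.*

Consequently, unless RP = NP, no polynomial-time learner that outputs node weights attains the bound of Proposition 2 for $L\ge4$. Given polynomially many draws from the uniform distribution on an instance, such a learner would return an optimal vote.

**Remark 2.** Very small margins are essential to Theorem 3. Round all partial tallies at internal nodes down to multiples of $1/M$, and let the leaves take the remainder. At a leaf, the tally of its own label rises by less than $(L-1)/M$, and the others fall by less than $1/M$. Every win by a margin of at least $L/M$ survives. The best vote on this grid can be found by dynamic programming over at most $(M+1)^L$ states.

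When $L$ may grow, even a small improvement on pruning is hard to find.

**Theorem 4** (Many classes). *For every $\varepsilon\in(0,1/4)$, the following task is Unique-Games-hard when $L$ is part of the input. We are given a labelled tree and a finitely supported distribution with $\min_T\mathcal R(h_T)=1/2$ and $\min_Q\mathcal R(h_Q)\le\varepsilon$. We must find node weights whose vote has risk at most $1/2-\varepsilon$.*

A proof of the Unique Games Conjecture has been announced [16]. It would turn this statement into NP-hardness, but we do not rely on it.

Theorems 1(b), 3 and 4 are worst-case statements. They remain true if the node labels must be the majority labels of a separate sample (Section 5.6). We leave open whether fixed $L\ge4$ admits an approximation scheme without a margin assumption.

## 5 Appendix

### 5.1 Theorem 1

**Proof of (a).** Along a path, say that label $1$ *qualifies* at the first node after which $u_1\le0$. A label $j\ge2$ qualifies at the first node after which $u_j<0$. A label can qualify only at a node that carries it.

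Let $T_i$ cut each path at its $i$-th qualifying node, or at its leaf if there are fewer than $i$. Whether a node is cut depends only on the weights of that node and its ancestors. Hence the $T_i$ are nested subtrees.

At the end of a path $\Sigma(u)=0$. If $u\ne0$, the winner has a negative coordinate. If $u=0$, the winner is label $1$. Either way the winner has qualified. Not all $L$ labels qualify, since that would give $\Sigma(u)<0$. So the winner is the $i$-th label to qualify for some $i\le L-1$, and it equals $h_{T_i}(x)$. A union bound gives the inequality between accuracies. ∎

**Proof of (b).** Take a path $A_1,\dots,A_{L-1}$ from the root, with $l(A_i)=i$. From $A_i$ hang a chain with labels $L,L-1,\dots,i+1$. Its leaf contains a point $x_i$ of class $i$ and mass $1/(L-1)$.

The only node labelled $i$ on the path of $x_i$ is $A_i$. A pruning is therefore correct at $x_i$ exactly when $A_i$ is one of its leaves. This can hold for one $i$, and not for two.

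Now put $w(A_i)=1/L+i/L^3$. These weights sum to less than $1$. On the chain below $A_i$, split the remaining weight equally among the $L-i$ nodes, so that each gets less than $1/L$. Every label occurs once on the path of $x_i$, and $A_i$ is the heaviest node there. The vote is correct at every $x_i$. ∎

### 5.2 Proposition 2

*Proof.* Let an event have probability $q$ and empirical frequency $\hat q$. Chernoff's bound and the inequality $\mathrm{kl}(a\|q)\ge(\sqrt a-\sqrt q)^2$ give $|\sqrt{\hat q}-\sqrt q|\le\sqrt\xi$ with probability at least $1-2e^{-n\xi}$. Apply this to the $(L+1)|T_0|$ events $\{X\in A\}$ and $\{X\in A,\ Y\ne y\}$. With probability at least $1-\delta$, every event of the second kind satisfies
$$|q-\hat q|\le2\sqrt{\hat p(A)\xi}+\xi\le2\sqrt{p(A)\xi}+3\xi .$$
The objective in (1) then lies between $\mathcal R(h_Q)$ and $\mathcal R(h_Q)+\sum_{A\in\pi(T)}(4\sqrt{p(A)\xi}+6\xi)$, for all pairs $(T,Q)$. The claim follows from the optimality of $(\hat T,\hat Q)$. ∎

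### 5.3 Theorem 2

The following lemma removes the budget $\Sigma$ from the problem.

**Lemma 1.** *Let $L=3$.*

*(i) Every live state has $\Sigma(u)\ge0$.*

*(ii) Let $u(\tau)$, $0\le\tau\le\tau_1$, be continuous and coordinatewise non-increasing. Suppose that $u(0)$ is live and $\Sigma(u(\tau))=\tau_1-\tau$. If $\tau_0$ is the last live time, then $u(\tau_0)$ and $u(\tau_1)$ have the same set of minimizing coordinates.*

*Proof.* Sort the coordinates as $u_{(1)}\le u_{(2)}\le u_{(3)}$, and put $\mu=\max_j t_j+\min_j t_j$. If all coordinates are positive, so are $\mu$ and $\Sigma$. If all are negative, so are $\mu$ and $\Sigma$. In the remaining case $u_{(1)}\le0\le u_{(3)}$, and
$$\mu=2u_{(1)}+u_{(3)}=\Sigma(u)-\bigl(u_{(2)}-u_{(1)}\bigr).\tag{3}$$
This proves (i).

For (ii), note that $\mu$ is continuous and non-increasing in $\tau$, so the live times form an interval $[0,\tau_0]$. We may assume $\tau_0<\tau_1$. At $\tau_0$ we have $\mu=0<\Sigma$, and on $(\tau_0,\tau_1]$ we have $\mu<0\le\Sigma$. Thus (3) applies throughout $[\tau_0,\tau_1]$ and gives $u_{(2)}>u_{(1)}$. The minimizing coordinate is unique on this interval, so by continuity it is constant. ∎

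**Proof of Theorem 2.** For a node $A$ and any live state $t$, let $V^*(A,t)$ be the least cost of a subtree rooted at $A$, together with legal moves on it, when $A$ is entered in state $t$. Clearly $\Phi(A,y)$ is the least cost of a subtree rooted at $A$ whose leaves all predict $y$. Put $j=l(A)$ and distinguish two cases.

*Case 1: $A$ is a leaf of the chosen subtree, or its move ends in a state that is not live.* View the moves on any path from $A$ to a leaf as performed continuously. The last live state is the one that defines $e_j(t)$. By Lemma 1(ii), every leaf at or below $A$ predicts $e_j(t)$. The cost is thus at least $\Phi(A,e_j(t))$. This value is attained by giving $A$ all the remaining weight and pruning as $\Phi$ prescribes.

*Case 2: $A$ is internal and moves to a live state $t'$.* Every such move is legal by Lemma 1(i). The children can then be optimized independently.

Hence $V^*$ satisfies (2), with $t'$ ranging over *all* live states obtained by lowering $t_j$.

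Let $\psi$ be an odd increasing homeomorphism of $\mathbb R$, acting on each coordinate. It preserves the liveness condition $\max t\ge-\min t$ and the set of minimizing coordinates. It also maps the lowerings of $t$ bijectively onto those of $\psi(t)$. Therefore $e_j(\psi(t))=e_j(t)$, and induction from the leaves gives
$$V^*(A,\psi(t))=V^*(A,t).$$
Any two states of the same type are related by such a $\psi$, obtained by linear interpolation. So $V^*(A,\cdot)$ depends only on the type.

Now let $t$ be a representative. The type of $t'$ is determined by the position of $t'_j$ relative to $0$ and to $\pm t_i$ for $i\ne j$. These numbers, and $t_j$ itself, are even integers in $[-6,6]$. The integers in $[-7,t_j]$ therefore realize every available type, and Algorithm 1 computes $V^*$. By the same invariance, Algorithm 2 makes an optimal move from each actual state.

There are at most $7^3$ types and at most $14$ moves from each. Both passes take a constant number of operations per node. ∎

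### 5.4 Theorem 3

It suffices to treat $L=4$, since a label that appears on no node never wins. We first build trees that test linear inequalities in the state.

A *gadget* is a labelled tree with sample points at its leaves. We write $[l\to y]$ for a leaf labelled $l$ that contains one point of class $y$. We write $j(G)$ or $j(G,G')$ for a root labelled $j$ above the given gadgets.

A *play* from a state $u$ is a choice of legal moves when the gadget is entered in state $u$. A point is *won* if its class is the unique minimizer of the final state at its leaf, and is *lost* otherwise.

Let $f$ be a linear form and $U$ a set of states. A gadget is a **test of $f(u)>0$ on $U$** if it has the following two properties.

- **Soundness.** If a play from *any* state $u$ wins all points, then $f(u)>0$.
- **Completeness.** From every $u\in U$, some play loses at most one point. If also $f(u)>0$, some play loses none.

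Below, $(a,b,c,d)$ is an arbitrary ordering of the four labels. A leaf labelled $a$ sets its own coordinate to $-(u_b+u_c+u_d)$. At such a leaf,
$$d\text{ strictly beats }a\iff 2u_d+u_b+u_c<0,\tag{4}$$
and $a$ strictly beats $d$ exactly when the reverse strict inequality holds.

**Lemma 2** (Basic tests). *There are tests of $u_a>u_b$ and of $2u_a<3(u_b+u_c)$ on the states with all coordinates positive. There is a test of $2u_a>3(u_b+u_c)$ on the positive states with $u_a>u_b$.*

*Proof.* Each gadget has root label $d$. Let $-s$ be the value of coordinate $d$ after the root's move.

**The gadget $d([a\to d],[b\to b])$ tests $u_a>u_b$.** By (4), winning both points requires $u_b+u_c<2s<u_a+u_c$, which gives soundness.

From a positive state, take $2s$ slightly below $u_a+u_c$. This move is legal and wins the second point. If $u_a>u_b$, it also wins the first.

**The gadget $d([a\to a],\,b([c\to d]))$ tests $2u_a<3(u_b+u_c)$.** Winning the first point requires $2s<u_b+u_c$. Winning the second requires the final coordinates $b$ and $c$ to exceed $-s$. Since the final state sums to zero, this gives $u_a<3s$, and soundness follows.

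From a positive state, take $2s$ slightly below $u_b+u_c$. This is legal and wins the first point. If the tested inequality holds, then $u_a<3s$, so $-2s<s-u_a<u_b+u_c$. Coordinates $b$ and $c$ can then be lowered to values above $-s$ with sum $s-u_a$. This wins the second point.

**The gadget $d\bigl([a\to d],\,c([a\to c],[b\to b])\bigr)$ tests $2u_a>3(u_b+u_c)$.** Let the node labelled $c$ lower its coordinate to $-s'$. Winning the three points requires, respectively,
$$2s>u_b+u_c,\qquad s'>s,\qquad u_a>s+2s'.$$
Together these give soundness.

If the state is positive and the inequality holds, choose $(u_b+u_c)/2<s<s'<u_a/3$. The moves are legal because $s+s'<u_a$. They win all three points; for $[a\to c]$, use $u_b<s+2s'$.

If the inequality fails, give the root weight zero. Its second child is a test of $u_a>u_b$, which holds by assumption. At most one point is lost. ∎

In a binary tree, running several tests requires several branching nodes, and each of them can change the state. A suitable order makes this harmless.

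Given tests $G_1,\dots,G_k$ of $f_1>0,\dots,f_k>0$ and a gadget $H$, define $\mathrm{SET}_j(G_1,\dots,G_k;H)$ as follows. Take a path of $k+1$ nodes labelled $j$, and hang one gadget from each. First come the tests whose form has a negative coefficient on $u_j$, then $H$, then the remaining tests. If $H$ is omitted, it is an empty leaf.

**Lemma 3** (Composition). *In a play of $\mathrm{SET}_j$, let $u^*$ be the state in which $H$ is entered. If all points of $G_i$ are won, then $f_i(u^*)>0$. Conversely, for any legal lowering $u^*$ of coordinate $j$, there is a play that enters $H$ and all the $G_i$ in state $u^*$.*

*Proof.* Tests above $H$ are entered with $u_j\ge u_j^*$, and tests below $H$ with $u_j\le u^*_j$. The other coordinates agree with $u^*$. By the chosen order, $f_i(u^*)$ is at least the value of $f_i$ on entry to $G_i$. For the converse, move only at the first node of the path. ∎

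Let $U_b$ be the set of positive states in which $u_b$ is the unique minimum. Call $\rho>1$ **testable** if, for all $a\ne b$, both $u_a>\rho u_b$ and $u_a<\rho u_b$ have tests on $U_b$.

**Lemma 4** (Ratio tests). *Given a rational open interval of length $\eta$ in $[1,3]$, one can construct in polynomial time a testable number in it, with tests of size $O(\log(4/\eta))$.*

*Proof.* Let $\rho'$ be testable or equal to $1$; in the latter case use the first test of Lemma 2. Naming tests by their inequalities, consider
$$\mathrm{SET}_c\bigl(u_b<\rho'u_c,\ \ 2u_a>3(u_b+u_c)\bigr).$$
If $\rho>\rho'>1$ are both testable, consider also
$$\mathrm{SET}_c\bigl(u_b<\rho'u_c,\ \ u_a>\rho u_c\bigr).$$
Apply Lemma 3 and eliminate $u_c$. The first gadget is sound for $u_a>g(\rho')u_b$, where $g(\rho')=\frac32(1+1/\rho')$. The second is sound for $u_a>(\rho/\rho')u_b$.

For completeness, start in $U_b$ and lower $u_c$ to slightly above $u_b/\rho'$. The new state is positive, has $u_a>u_b$, and lies in $U_c$ if $\rho'>1$. So it lies in the domains of both component tests. The first component loses no point. The second loses at most one, and none if the target inequality holds.

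For the opposite inequalities, reverse both components and lower $u_c$ to slightly below $u_b/\rho'$. Thus $g(\rho')$ and $\rho/\rho'$ are testable. The size of each new test is the sum of the sizes of its components plus a constant.

In particular $3=g(1)$, $2=g(3)$ and $3/2$ are testable. If $\rho\in(1,3)$ is testable, so is $g(3/\rho)=(3+\rho)/2$. Dividing this by $3/2$ or by $2$ shows that each map
$$F_k(\rho)=(3+\rho)/k,\qquad k\in\{2,3,4\},$$
preserves testability in $(1,3)$ and adds only a constant to the size.

The images of $[1,3]$ under these maps are $[2,3]$, $[4/3,2]$ and $[1,3/2]$, which cover $[1,3]$. So we can write the midpoint of the given interval as $F_{k_1}\circ\dots\circ F_{k_N}(z)$ with $z\in[1,3]$. Replacing $z$ by $2$ gives a testable number within $2^{-N}$ of the midpoint. Take the least $N$ with $2^{-N}<\eta/2$. ∎

**Proof of Theorem 3.** The problem is in NP: guess the prediction at every leaf, and check that the resulting strict and weak linear inequalities in $w$ are feasible.

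For hardness we reduce from PARTITION, which is NP-complete [17]. Given positive integers $k_1,\dots,k_m$, it asks for signs $\sigma_i\in\{\pm1\}$ with $\sum_i\sigma_ik_i=0$. Put
$$K=\sum_ik_i,\qquad \epsilon=\frac1{100mK^2},\qquad \eta=2\epsilon^2K^2 .$$
Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, all choices of signs satisfy
$$\Bigl|\sum_i\log(1+\sigma_i\epsilon k_i)-\epsilon\sum_i\sigma_ik_i\Bigr|\le\eta/2.\tag{5}$$

*Construction.* For each ratio $r$ used below, Lemma 4 supplies testable numbers
$$r^-\in\bigl(r(1-2\eta),\,r(1-\eta)\bigr),\qquad r^+\in\bigl(r(1+\eta),\,r(1+2\eta)\bigr).$$
Write $x\approx ry$ for the pair of inequalities $x>r^-y$ and $x<r^+y$. Together they imply $x,y>0$ and $|\log(x/(ry))|\le3\eta$.

Nest $2m+2$ SET gadgets, each serving as the gadget $H$ of the previous one. Their labels cycle through $1,2,3$. Name the values that they assign, in the sense of Lemma 3, by
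$$x_0,\ y_0,\ x_1,\ y_1,\ \dots,\ x_m,\ y_m .$$
When a value is assigned, the two preceding values still occupy the other two of these three coordinates. We can therefore attach each of the following tests at the step that assigns its later variable:

- the *fixed* tests $x_0\approx\frac32y_0$, $\ x_m\approx\frac32y_m$, and $y_{i-1}\approx2y_i$ for $i\in[m]$;
- for each $i\in[m]$, a *group* of four tests, $x_{i-1}\approx\alpha_ix_i$ and $x_{i-1}\approx\beta_ix_i$, where $\alpha_i=2(1-\epsilon k_i)$ and $\beta_i=2(1+\epsilon k_i)$.

The tree has polynomial size, and we allow $m$ errors.

Since $2\eta\le\epsilon/25$, we have $\alpha_i^-<\alpha_i^+<\beta_i^-<\beta_i^+$. The four inequalities of a group can therefore never all hold. If $x_i>0$, exactly one fails when $x_{i-1}/x_i$ lies in $(\alpha_i^-,\alpha_i^+)$ or in $(\beta_i^-,\beta_i^+)$, and two fail otherwise.

*From a partition to a vote.* Suppose $\sum_i\sigma_ik_i=0$. Take $x_0=1/8$ and $y_0=1/12$, and set
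$$y_i=\frac{y_{i-1}}2,\qquad x_i=\frac{x_{i-1}}{2(1+\sigma_i\epsilon k_i)}.$$
Each ratio $x_i/y_i$ is within a factor $e^{2\epsilon K}\le e^{0.02}$ of $3/2$. Hence $1/4>x_0>y_0>x_1>\dots>y_m>0$. All these moves are legal, and every test is entered in its domain.

The fixed inequalities hold; for $x_m\approx\frac32y_m$ this follows from (5). Exactly one inequality fails in each group. By completeness, at most $m$ points are lost.

*From a vote to a partition.* Suppose a vote makes at most $m$ errors. Keep its weights, and add $\zeta\cdot(-3,-1,1,3)$ to the initial state. For small $\zeta>0$ this reproduces the tie-breaking rule, so every correctly classified point is won. Soundness holds from any initial state, so each failed inequality costs a point.

Each group contains a failed inequality. Hence exactly one fails per group, and all the fixed inequalities hold. In particular $y_{m-1},x_m,y_m>0$. These are the last values assigned to the three coordinates, which only decrease, so all $x_i$ and $y_i$ are positive.

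There are therefore signs with $x_{i-1}\approx2(1+\sigma_i\epsilon k_i)x_i$ for all $i$. Take logarithms in the identity
$$\prod_{i=1}^m\frac{x_{i-1}/x_i}{y_{i-1}/y_i}=\frac{x_0/y_0}{x_m/y_m}$$
and use (5). This gives
$$\epsilon\Bigl|\sum_i\sigma_ik_i\Bigr|\le\frac\eta2+3\eta(2m+2)\le25m\epsilon^2K^2<\epsilon .$$
The integer $\sum_i\sigma_ik_i$ is therefore zero. ∎

### 5.5 Theorem 4

We use the main theorem of Guruswami, Håstad, Manokaran, Raghavendra and Charikar.

**Proposition 3** (Ordering constraints [15]). *Fix a payoff $P$ on the orderings of a tuple of fixed length, with values in $[0,1]$, maximum $1$ and mean $\bar P$. Fix $\varepsilon'>0$. Suppose we are given a distribution over tuples of variables, such that some ordering of the variables has expected payoff at least $1-\varepsilon'$. It is Unique-Games-hard to find an ordering with expected payoff at least $\bar P+\varepsilon'$.*

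**Proof of Theorem 4.** Consider tuples $(b_1,\dots,b_q,a_1,\dots,a_q)$. Let $P$ be the maximum, over all cuts of the ordering, of
$$\frac{\#\{i:b_i\text{ is below the cut}\}+\#\{i:a_i\text{ is above the cut}\}}{2q}.$$
Its maximum value is $1$. Generate a random ordering from i.i.d. uniform positions. Then $P=\frac12+\frac12\sup_z(F_b(z)-F_a(z))$, where $F_b$ and $F_a$ are the empirical distribution functions of the two halves. By the Glivenko–Cantelli theorem we can fix $q$ with $\bar P\le1/2+\varepsilon/2$.

*Construction.* Given an instance on variables $1,\dots,N$, let $L=N+1$. Start with a chain labelled $1,\dots,N$. Below it, a binary tree of nodes labelled $L$ leads to one path of $2q$ nodes for each tuple, also labelled $L$. From this path hang, in order, the leaves
$$[b_1\to L],\dots,[b_q\to L],\ [a_1\to a_1],\dots,[a_q\to a_q].$$
The tuple's probability is shared equally among these $2q$ points.

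*Prunings.* A pruning that stops in the initial chain misses all points of class $L$. Any other pruning that is correct at a $b$-leaf stops above that leaf, and so misses all $a$-leaves of the same tuple. Every pruning thus has accuracy at most $1/2$, and $T_0$ attains this.

*From a vote to an ordering.* Let $v_j$ be the weight of chain node $j$, and put $r=1-\sum_jv_j$. Suppose a leaf labelled $j$ is entered when label $L$ has tally $\theta$. The final tally of $j$ is $v_j+r-\theta$. Since $L$ loses ties, it beats $j$ exactly when $v_j<z$, where $z=2\theta-r$.

The number $z$ is non-decreasing along a tuple's path. Let $z^*$ be its value at the last $b$-leaf. Every correct $b$-leaf has $v_{b_i}<z^*$, and every correct $a$-leaf has $v_{a_i}\ge z^*$. Sorting the variables by $v$ therefore gives expected payoff at least the accuracy of the vote.

*From an ordering to a vote.* Put $\gamma=1/(10N^2)$ and $v_j=\gamma\cdot\mathrm{rank}(j)$, so that $r\ge0.9$. For each tuple, represent its best cut by some $z\in\{\gamma/2,\,3\gamma/2,\dots,(N+1/2)\gamma\}$. Give the first node of its path the weight $\theta=(r+z)/2\le r$. Give all other nodes labelled $L$ weight zero.

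Since $\theta>\max_jv_j$, a leaf labelled $j$ predicts $L$ if $v_j<z$, and predicts $j$ otherwise. The accuracy of this vote equals the expected payoff of the ordering.

The theorem now follows from Proposition 3 with $\varepsilon'=\varepsilon/2$. ∎

### 5.6 Majority labels

In the constructions of Sections 5.1, 5.4 and 5.5, no node has two children that share a label different from its own. Any such tree can be padded so that all its labels are majority labels of a sample $\mathcal S_0$ of size $O(L|T_0|)$.

Put in each leaf one $\mathcal S_0$-point of its own label. Above each non-root node $A$, insert a node with the same label, whose second child is a new leaf. Let $j$ be the label of the original parent of $A$, and let $\mathbf 1_y$ denote the $y$-th unit vector. Working upward, fill the new leaf so that the inserted node has class counts equal to a constant vector plus $3\cdot\mathbf 1_{l(A)}+2\cdot\mathbf 1_j$. If the parent had only one child, also give it a new leaf containing two points of class $j$.

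The inserted node then has majority label $l(A)$. At the parent, class $j$ exceeds the constant by at least $4$, and any other class by at most $3$. Each new leaf needs only $O(L)$ points, and takes its own majority label.

The new leaves contain none of the points on which errors are counted. For those points, an inserted node and its copy act as a single node. The attainable errors of votes and of prunings are therefore unchanged.
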